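# Minimax bounds for semi-supervised multivariate categorical response regression in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multinomial logistic regression for a bivariate categorical response when $n$ subjects have both responses measured, $N\ge n$ have only the first, and $N$ have only the second. We assume that no predictor affects the log odds ratios, the case that seems most favorable to the incomplete subjects. Consider a $2\times K$ response with $K$ fixed, bounded coefficients, and $p$ standard normal predictors of which at most $s$ are relevant, where $s\log(ep/s)\le\sqrt N$. We prove that the minimax mean squared error for the slopes has order
$$\frac{s\log(ep/s)}{N}+\frac1{n+1}\left(\frac{n+1}{N}\right)^{1/r},\qquad r=\max(5,\,2K-1).$$
For a $J\times K$ response with $3\le J\le K$, we prove the same lower bound, and an upper bound with $2K^2-1$ in place of $r$. For $G\ge3$ binary responses, with one measured separately from the others and a sufficiently large coefficient bound, the exact exponent is $r=2^G-1$.

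## 1 Introduction

Two categorical responses are often recorded in different studies. For example, one cohort may record the subtype of each tumor, a second may record the response to treatment, and only a small third cohort may record both. A practitioner who wants to model both responses from gene expression would like to use all three cohorts. In this article, we quantify how much the first two can help. We treat two responses first, and return to larger numbers in Section 5.

### 1.1 Semi-supervised categorical response regression

Let $[k]=\{1,\dots,k\}$, and let $Y=(Y_1,Y_2)$ take values in $[J]\times[K]$, where $2\le J\le K$. Molstad and Rothman (2023) fit a multinomial logistic regression to the $JK$ category pairs. Their penalty sorts predictors into those that are irrelevant, those that affect the log odds ratios, and those that affect only the marginal distributions. When no predictor affects the log odds ratios, their model is
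$$\pi_{jk}(x)=P(Y_1=j,Y_2=k\mid x)=\frac{\exp\{\alpha_{jk}+x^\top(a_j+b_k)\}}{Z(x)},\tag{1}$$
where $x\in\mathbb R^p$ and $Z(x)$ is the normalizing constant. The intercept $\alpha\in\mathbb R^{J\times K}$ has no special structure, so the responses may be dependent. We identify the parameters by $\sum_{j,k}\alpha_{jk}=0$ and $\sum_ja_j=\sum_kb_k=0$. Our estimand is the slope matrix
$$A=(a_1,\dots,a_J,b_1,\dots,b_K)\in\mathbb R^{p\times(J+K)}.$$

With $J$ and $K$ fixed, $s$ relevant predictors, and a restricted eigenvalue condition, Theorem 1 of Molstad and Rothman (2023) gives a squared error of order $s\log p/n$ from $n$ complete subjects. They also extend their estimator to subjects with one response missing, but give no error bound for that extension.

Suppose we add $N$ subjects with only $Y_1$ measured and $N$ with only $Y_2$ measured. The predictors in (1) affect only the marginal distributions, and the new subjects are drawn from those distributions. One might therefore hope to replace $n$ with $N$ in the error bound. We show that this is false in general. Under the assumptions of Section 3, and when one response is binary, we find the order of the best possible improvement.

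For instance, take one binary and one three-category response, as in the main simulations and the application of Molstad and Rothman (2023). With $p$ fixed and $1\le n\le N$, the minimax squared error has order $n^{-4/5}N^{-1/5}$. The same rate holds for two binary responses.

### 1.2 An example

The following example shows one source of the difficulty. Let $\sigma(u)=e^u/(1+e^u)$, let $x$ be a scalar, and draw
$$S\mid x\sim{\rm Binomial}\{2K-1,\sigma(\epsilon x)\}.$$
Coding categories from zero for the moment, let $Y_1$ be the parity of $S$ and let $Y_2=\lfloor S/2\rfloor$. Since $S=Y_1+2Y_2$, this is a model of the form (1).

Obtain a second model by exchanging the two categories of $Y_1$. This changes the slope for $Y_1$ from $\epsilon$ to $-\epsilon$, and leaves the distribution of $(Y_2\mid x)$ unchanged. The probabilities for $(Y_1\mid x)$ change only by
$$|P(S\text{ even}\mid x)-P(S\text{ odd}\mid x)|=|\tanh(\epsilon x/2)|^{2K-1}.$$
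Hence the incomplete subjects cannot reliably determine even the sign of a slope of size $N^{-1/(4K-2)}$.

We will show that this is the worst possible order for a $2\times K$ response with $K\ge3$. For $K=2$ there is a harder pair of models, located around odds ratio four.

### 1.3 Alternative parameterizations and statistical matching

In the parameterization of McCullagh and Nelder (1989) and Glonek and McCullagh (1995), each response marginally follows a logistic regression, which can be fit to the incomplete subjects in the usual way. The slopes in (1) instead describe one response conditionally on the other. Our bounds quantify a statistical cost of this computationally convenient choice. Zhao, Molstad and Rothman (2024) develop (1) further and prove error bounds for complete responses.

Variables that are rarely observed together are also the subject of statistical matching; see D'Orazio, Di Zio and Scanu (2006), and Fosdick, DeYoreo and Reiter (2016) for the use of an auxiliary complete sample. We know of no earlier minimax rate for (1) with incomplete responses.

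### 1.4 Mixtures and weak identification

Slow polynomial rates are familiar in models with singular information (Rotnitzky et al., 2000). The closest general work is that of Yang and Wu (2026). They show that pairs of models with contact of order $k$, together with a matching inverse inequality, give a single-sample rate $N^{-1/k}$. They find $k=5$ for a logistic errors-in-variables model, and their sparse extension separates the estimation of a direction from a low-dimensional problem. Our argument has the same outline. Its content lies in finding the order for (1), and in proving an inverse inequality that accounts for both sample sizes.

We also borrow from the theory of finite mixtures. The two rows of the table in Section 1.2 are $K$-atomic measures with $2K-2$ matching moments. Such pairs underlie the $N^{-1/(4K-2)}$ rate for estimating a mixing distribution (Heinrich and Kahn, 2018; Wu and Yang, 2020). Our proofs follow Heinrich and Kahn (2018) in arguing along sequences and grouping parameters by scale. The mixture upper bounds do not transfer, because we observe only ratios of exponential sums. Indeed, they would suggest the wrong exponent for $K=2$.

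## 2 A two-step estimator

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm. Fix $L\ge10$. For $1\le s\le p$, let $\Theta_p(s)$ be the set of parameters $\beta=(\alpha,A)$ such that
$$\max_{j,k}\alpha_{jk}-\min_{j,k}\alpha_{jk}\le\log L,\qquad\|A\|\le L,\qquad A\text{ has at most }s\text{ nonzero rows}.$$
Write $\Theta_q=\Theta_q(q)$. Let $\iota(Y)\in\mathbb R^{J+K}$ stack the indicator vectors of $Y_1$ and $Y_2$, so that $m(x)=E\{\iota(Y)\mid x\}$ is the vector of marginal probabilities. The letters $c$ and $C$ denote positive constants that depend only on $(J,K,L)$ and may change between appearances.

For $\beta\in\Theta_q$ and $w\sim{\rm N}_q(0,I)$, define $\bar\pi(\beta)=E\{\pi(w)\}$. Let $\mu(\beta)$ collect the vectors $E\{H(w)m(w)\}$, where $H$ ranges over the orthonormal Hermite polynomials of degree at most $l_0$. The integer $l_0$ depends only on $(J,K,L)$ and is supplied by Lemma 1 of the Supplementary Material.

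**Step 1.** Using the first $\lfloor N/2\rfloor$ subjects in each incomplete sample, compute the averages of $x1(Y_1=j)$ for $j\in[J]$ and of $x1(Y_2=k)$ for $k\in[K]$. In each average, set all but the $s$ entries of largest magnitude to zero. Let the columns of $U\in\mathbb R^{p\times q}$ be an orthonormal basis for the span of the resulting vectors, so that $q\le J+K$.

**Step 2.** Replace $x$ with $w=U^\top x$. Let $\hat\mu$ collect the averages of $H(w)1(Y_1=j)$ and $H(w)1(Y_2=k)$ over the remaining incomplete subjects. Let $\hat\pi$ be the table of relative frequencies for the complete subjects. Choose a measurable minimizer $(\hat\alpha,\hat A_q)$ over $\Theta_q$ of
$$\mathcal L(\beta)=\sqrt N\,\|\mu(\beta)-\hat\mu\|+\sqrt n\,\|\bar\pi(\beta)-\hat\pi\|,\tag{2}$$
omitting the second term if $n=0$. Our estimator is $\hat A=U\hat A_q$.

The dimension of (2) is bounded in terms of $J$ and $K$. The complete subjects enter only through their contingency table, so their predictors need not be measured.

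## 3 Statistical properties

We let $n$, $N$, $p$ and $s$ vary, with $J$, $K$ and $L$ fixed. Our assumptions are as follows.

**A1.** The subjects are independent, with $x\sim{\rm N}_p(0,I)$ and responses drawn from (1). By design, $n$ subjects have both responses measured, $N$ have only $Y_1$, and $N$ have only $Y_2$. Here $0\le n\le N$ and $N\ge2$.

**A2.** The parameter belongs to $\Theta_p(s)$.

**A3.** The quantity $\bar s=s\log(ep/s)$ satisfies $\bar s\le\sqrt N$.

Define the minimax risk $\mathcal R=\inf_{\check A}\sup_{\beta\in\Theta_p(s)}E\|\check A-A\|^2$, where the infimum is over all estimators. Define also
$$r=\max(5,2K-1),\qquad \bar r=\begin{cases}r&\text{if }J=2,\\2K^2-1&\text{if }J\ge3.\end{cases}$$

**Theorem 1.** *Under A1–A3,*
$$c\left\{\frac{\bar s}N+\frac1{n+1}\Big(\frac{n+1}N\Big)^{1/r}\right\}\le\mathcal R\le\sup_{\beta\in\Theta_p(s)}E\|\hat A-A\|^2\le C\left\{\frac{\bar s}N+\frac1{n+1}\Big(\frac{n+1}N\Big)^{1/\bar r}\right\}.$$
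*In particular, the bounds match whenever one response is binary.*

The first term is the cost of finding the span of the slope vectors. For this task, incomplete subjects are as useful as complete ones. The second term is the cost of locating the slopes within that span, which requires knowledge of the association between the responses. It does not depend on $p$ or $s$.

When $J=2$ and $K\le3$, the square root of the second term is proportional to $N^{-1/10}$. Halving it requires multiplying $N$ by $1024$, or $n+1$ by about $5.7$. Theorem 1 also tells us how many complete subjects a study needs.

**Corollary 1.** *Suppose A1–A3 hold and $J=2$. If all subjects were complete, the minimax risk would have order $\bar s/N$. The risk $\mathcal R$ has this order if and only if $(n+1)/N$ is at least of order $\bar s^{-r/(r-1)}$.*

Thus, with $p$ fixed, a fixed fraction of the subjects must be complete. When $\bar s\to\infty$, a vanishing fraction is enough.

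The next remark explains why we exclude effects on the log odds ratios.

**Remark 1.** Under the sampling scheme of A1, suppose $J=K=2$ and one predictor is allowed to affect the log odds ratio. Then the minimax squared error for its coefficients is at least $c/(n+1)$, however large $N$ is.

Theorem 1 does not determine the exponent when both responses have at least three categories. Its lower bound applies to every estimator, including the penalized observed-data likelihood estimator of Molstad and Rothman (2023). We do not claim that their estimator attains the upper bound.

## 4 Recovering slopes from marginal distributions

Theorem 1 rests on two deterministic results. Quantities computed under a second parameter $\tilde\beta=(\tilde\alpha,\tilde A)$ carry a tilde.

### 4.1 Least favorable pairs

**Proposition 1.** *There is $t_0\in(0,1)$ such that for all $t,\epsilon\in(0,t_0]$, some $\beta,\tilde\beta\in\Theta_1$ satisfy $\|A-\tilde A\|\ge ct\epsilon$ and, for every $x\in\mathbb R$,*
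$$\|\pi(x)-\tilde\pi(x)\|\le Cte^{C|x|},\qquad\|m(x)-\tilde m(x)\|\le Ct\epsilon^re^{C|x|}.$$

Taking $t$ of order $(n+1)^{-1/2}$ hides the difference from the complete subjects. Taking $t\epsilon^r$ of order $N^{-1/2}$ then hides it from the others.

For $K\ge3$, the pair is a deformation of the example in Section 1.2. For $K=2$, it consists of the tables proportional to
$$\begin{pmatrix}e^{(1+\kappa)\epsilon x}&\kappa\\ \kappa&e^{-(1+\kappa)\epsilon x}\end{pmatrix},\qquad\kappa=\tfrac12\pm t.\tag{3}$$
Their odds ratios $\kappa^{-2}$ lie on either side of four, and their marginal probabilities agree through the fourth power of $\epsilon x$.

### 4.2 An inverse inequality

For $\beta,\tilde\beta\in\Theta_q$, define $d\ge0$ by $d^2=E\|m(w)-\tilde m(w)\|^2$, where $w\sim{\rm N}_q(0,I)$.

**Theorem 2.** *For all $q\le J+K$ and all $\beta,\tilde\beta\in\Theta_q$,*
$$\|A-\tilde A\|\le C\left(d+d^{1/\bar r}\,\|\alpha-\tilde\alpha\|^{1-1/\bar r}\right).$$

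When $J=2$, Proposition 1 shows that $\bar r$ cannot be replaced by a smaller number. Theorem 2 needs no separation condition: slopes may vanish or coincide, and the responses may be independent.

The two numbers in $\max(5,2K-1)$ come from the two marginal distributions. Apart from a sign change and a degenerate case, five derivatives of the log odds for $Y_2$ determine the association. When they fail to do so, or when the slope for $Y_1$ is too small for them to be informative, $2K-1$ derivatives of the probabilities for $Y_1$ separate the models.

## 5 Generalization to more than two categorical responses

Now let there be $G\ge3$ responses, where $Y_1$ is binary and $Y_g$ has $K_g\ge2$ categories. When no predictor affects any log odds ratio, the model is
$$P(Y=y\mid x)\propto\exp\Big(\alpha_y+x^\top\sum_{g=1}^Ga^{(g)}_{y_g}\Big).$$
Treating $(Y_2,\dots,Y_G)$ as one response with $K=\prod_{g\ge2}K_g$ categories makes this a submodel of (1). Let $\mathcal R_G$ be the minimax risk over the corresponding subset of $\Theta_p(s)$. The submodel has far fewer slopes, but the exponent does not improve.

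**Corollary 2.** *Suppose A1–A3 hold with $(Y_2,\dots,Y_G)$ as the second response, and $L$ exceeds a constant depending on $K_2,\dots,K_G$. Then $\mathcal R_G$ has order*
$$\frac{\bar s}N+\frac1{n+1}\Big(\frac{n+1}N\Big)^{1/(2K-1)}.$$
*The lower bound also holds if the incomplete data instead consist of $N$ subjects for each of the $G$ responses, measured on that response alone.*

For $G$ binary responses, $2K-1=2^G-1$. With five such responses, fixed $p$ and no complete subjects, the best root mean squared error therefore has order $N^{-1/62}$.

---

# Supplementary Material

Call $v\in\mathbb R^{J+K}$ a *contrast* if its first $J$ entries and its last $K$ entries each sum to zero. The rows of $A$ are contrasts. If all cell probabilities are at least $c_0$, then for every table $g$ whose entries sum to zero and every contrast $v$,
$${\rm Var}(g_Y)\ge c_0\|g\|^2,\qquad{\rm Var}\{v^\top\iota(Y)\}\ge c_0\|v\|^2.\tag{4}$$
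The first inequality follows from ${\rm Var}(g_Y)=\min_uE(g_Y-u)^2$, and it implies the second.

## A Proofs of results in Section 4

### A.1 Proof of Proposition 1

We specify each model by an unnormalized table. All slopes will be $O(\epsilon)$, so $\|A\|\le L$ when $t_0$ is small.

*Case (i): $K\ge3$.* First let $J=2$. Fix distinct real numbers $z_1,\dots,z_K$, and define
$$W(y)=\prod_k(y-z_k),\qquad\Omega(y)=W(y-t)W(y+t).$$
For small $t$, the $2K$ roots $z_k\pm t$ of $\Omega$ are distinct, and $\Omega'(z_k\pm t)=W'(z_k)W(z_k\pm2t)$. Therefore
$$\nu_k^\pm=\frac{\pm2t}{\Omega'(z_k\pm t)}=W'(z_k)^{-2}\{1+O(t)\}>0.$$
Let $\beta$ correspond to the table whose $k$th column has entries $\nu_k^+e^{\epsilon(z_k+t)x}$ and $\nu_k^-e^{\epsilon(z_k-t)x}$. Obtain $\tilde\beta$ by exchanging the rows. Both tables have the form (1), with $a_1-a_2=2t\epsilon$ and $\tilde a_1-\tilde a_2=-2t\epsilon$.

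The two entries in a column have ratio $\exp\{O(t)+2t\epsilon x\}$, which gives the bound on $\pi-\tilde\pi$. The column sums of the two tables agree. By the mean value theorem for divided differences, the difference between the row sums is
$$2t\sum_{y:\,\Omega(y)=0}\frac{e^{\epsilon xy}}{\Omega'(y)}=\frac{2t(\epsilon x)^{2K-1}e^{\epsilon xy_*}}{(2K-1)!}$$
for some $y_*$ between the extreme roots. Since the table total is at least $ce^{-C|x|}$, this gives the bound on $m-\tilde m$.

For $J>2$, split the first row of each table into $\lfloor J/2\rfloor$ equal rows, and the second into $\lceil J/2\rceil$ equal rows. All three bounds are preserved.

Finally, choose $z_k=\cos\{(k-1)\pi/(K-1)\}$. Then $|W'(z_k)|$ has one value at the interior nodes and twice that value at the endpoints (Berrut and Trefethen, 2004, Section 5). At $x=0$, any ratio of cell probabilities is thus at most $8\{1+O(t)\}\le L$. Hence $\beta,\tilde\beta\in\Theta_1$.

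*Case (ii): $K=2$.* Take the tables (3) with $t\le1/4$. They belong to $\Theta_1$, and $a_1-a_2=b_1-b_2=(1+\kappa)\epsilon$. The bounds on $A-\tilde A$ and $\pi-\tilde\pi$ are immediate.

Each response equals its first category with probability $\{1+\psi(\kappa,\epsilon x)\}/2$, where
$$\psi(\kappa,v)=\frac{\sinh\{(1+\kappa)v\}}{\cosh\{(1+\kappa)v\}+\kappa}=v+\frac{(\kappa-1/2)^2-9/4}{6}\,v^3+O(v^5).$$
Thus $\psi(1/2+t,v)-\psi(1/2-t,v)$ vanishes at $v=0$ together with its first four derivatives. By the mean value theorem in $\kappa$, its fifth derivative is bounded by $Cte^{C|v|}$. Taylor's theorem gives the bound on $m-\tilde m$. ∎

### A.2 Main proof of Theorem 2

The proof uses three lemmas, which we prove in Section A.3. The first converts $d$ into bounds on derivatives and moments.

**Lemma 1.** *Let $q\le J+K$ and $\beta,\tilde\beta\in\Theta_q$. For each multi-index $l$, there is a constant $C_l$, depending only on $(l,J,K,L)$, such that*
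$$\|\partial^l(m-\tilde m)(w)\|\le C_le^{C_l\|w\|}d\qquad\text{for all }w.$$
*Moreover, there is $l_0$, depending only on $(J,K,L)$, for which $d\le\sqrt2\,\|\mu(\beta)-\mu(\tilde\beta)\|$.*

The second limits cancellation in a perturbed exponential sum. In it, and in the main proof, we suppress the index of sequences.

**Lemma 2.** *Consider a sequence of functions $F(x)=\sum_{k=1}^Ke^{b_kx}H_k(\epsilon x)$, where $\epsilon>0$ and the real numbers $b_k$ are bounded, and the $H_k$ are smooth. Suppose each derivative of $H_k$ at zero, including order zero, converges to that of $H_k^*$, where either*
$$H_k^*(z)=\phi_k+\psi_kz\ \text{ for all }k,\qquad\text{or}\qquad H_k^*(z)=\phi_k+\psi_ke^{\theta z}\ \text{ for all }k.$$
*Suppose $\theta\ne0$ and the $\psi_k$ are nonzero with a common sign. Then $\max_{0\le l\le2K-1}|F^{(l)}(0)|$ is not $o(\epsilon^{2K-1})$.*

The third concerns the log odds of $Y_2$. For $\xi=(a,\tau,\upsilon)\in\mathbb R^3$, let
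$$f(z;\xi)=a\{\sigma(\tau+az)-\sigma(\upsilon+az)\}.$$
Let $\Phi(\xi)\in\mathbb R^4$ list the derivatives of $f(\cdot\,;\xi)$ of orders one through four at zero. Call $\xi$ *degenerate* if $a(\tau-\upsilon)=0$.

**Lemma 3.** *(i) If $\Phi(\xi)=\Phi(\tilde\xi)$, then either both triples are degenerate or $\tilde\xi=\pm\xi$.*

*(ii) If $a\ne0$ and the derivative of $\Phi$ at $\xi$ in the direction $(\dot a,\dot\tau,\dot\upsilon)$ is zero, then $\dot\tau=\dot\upsilon$.*

**Proof of Theorem 2.** Restricting (1) to a coordinate axis gives a model in $\Theta_1$ whose slopes form one row of $A$. By Lemma 1, it therefore suffices to prove, for $\beta,\tilde\beta\in\Theta_1$, that
$$\Delta\le C(\delta+\delta^{1/\bar r}\eta^{1-1/\bar r}),\tag{5}$$
where
$$\Delta=\|A-\tilde A\|,\qquad\eta=\|\alpha-\tilde\alpha\|,\qquad\delta=\max_{0\le l\le\bar r}\|m^{(l)}(0)-\tilde m^{(l)}(0)\|.$$
We have $m'(0)={\rm Cov}\{\iota(Y)\mid x=0\}A^\top$, and this covariance matrix is Lipschitz in $\alpha$. Hence (4) gives $\Delta\le C(\delta+\eta)$.

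Suppose (5) fails for every $C$. Then there is a sequence of pairs with $\Delta>0$, $\delta=o(\Delta)$ and $\delta\eta^{\bar r-1}=o(\Delta^{\bar r})$. It follows that $\Delta=O(\eta)$. Thus $\omega=\Delta/\eta$ is positive and bounded, and
$$\delta=o(\eta\omega^{\bar r}).\tag{6}$$
We will derive a contradiction. We pass to subsequences freely, so that the bounded quantities under consideration converge.

**Part 1: $J=2$.** After a linear change of parameters, the $k$th column of the unnormalized table has entries
$$e^{\lambda_k+b_kx}\quad\text{and}\quad e^{\lambda_k+b_kx+\tau_k+ax},\qquad\lambda_1=b_1=0.$$
Here $\eta$ has the order of $\|\lambda-\tilde\lambda\|+\|\tau-\tilde\tau\|$, and $\Delta$ has the order of $|a-\tilde a|+\|b-\tilde b\|$. Put $\rho=|a|+|\tilde a|$.

Let $\gamma_k(x)=P(Y_2=k\mid x)$ and $\ell_k=\log(\gamma_k/\gamma_1)$. Then
$$\ell_k(0)=\lambda_k+\log\frac{1+e^{\tau_k}}{1+e^{\tau_1}},\qquad\ell_k'(x)=b_k+f(x;a,\tau_k,\tau_1).\tag{7}$$
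Since the $\gamma_k(0)$ are bounded below, the derivatives of $\ell_k-\tilde\ell_k$ at zero of orders $0,\dots,r$ are $O(\delta)$.

Next, put $u_k=\tau_k+ax$, and define
$$F(x)=\sum_ke^{b_kx}h_k(x),\qquad h_k=e^{\lambda_k}(1+e^{u_k})\{\sigma(u_k)-\sigma(\tilde u_k)\}=e^{\lambda_k}\frac{e^{u_k}-e^{\tilde u_k}}{1+e^{\tilde u_k}}.\tag{8}$$
Let $Z$ be the table total. Because $m_2=P(Y_1=2\mid x)=\sum_k\gamma_k\sigma(u_k)$,
$$F/Z=m_2-\tilde m_2+\sum_k(\tilde\gamma_k-\gamma_k)\sigma(\tilde u_k).$$
Consequently,
$$\max_{0\le l\le2K-1}|F^{(l)}(0)|=O(\delta).\tag{9}$$

We record two consequences. The first identity in (7), with $\delta=o(\eta)$, shows that $\|\tau-\tilde\tau\|$ has order $\eta$. Also, $F(0)=o(\eta)$ says that an average of the $\tau_k-\tilde\tau_k$ with positive weights is $o(\eta)$. Together these imply
$$\max_k|(\tau_k-\tau_1)-(\tilde\tau_k-\tilde\tau_1)|\ge c\eta.\tag{10}$$
The second identity in (7), evaluated at zero, gives
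$$\|b-\tilde b\|=O(\delta+|a-\tilde a|+\rho\eta).\tag{11}$$
One of the following three cases holds along a subsequence.

*Case (i): $\rho/\omega\to0$.* Then $\rho\eta=o(\Delta)$, so (11) shows that $|a-\tilde a|$ has order $\Delta=\eta\omega$. Substitute $x=z/\omega$ in
$$\frac{h_k}{\eta}=\frac{u_k-\tilde u_k}{\eta}\cdot e^{\lambda_k}(1+e^{u_k})\int_0^1\sigma'\{\tilde u_k+v(u_k-\tilde u_k)\}\,dv.$$
The first factor converges to an affine function of $z$. Its slope, $\lim(a-\tilde a)/(\eta\omega)$, is nonzero and does not depend on $k$. Since $a/\omega$ and $\tilde a/\omega$ tend to zero, the remaining factor converges to a positive constant and its derivatives converge to zero.

Lemma 2 therefore applies to $F/\eta$ with $\epsilon=\omega$. Since $r\ge2K-1$, it contradicts (6) and (9).

In the remaining cases, $\rho/\omega$ is bounded away from zero, so $\delta=o(\eta\rho^r)$. The $l$th derivative of $f$ at zero is homogeneous of degree $l+1$ in $a$. Since $r\ge5$, (7) gives
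$$\Phi(a/\rho,\tau_k,\tau_1)-\Phi(\tilde a/\rho,\tilde\tau_k,\tilde\tau_1)=O(\delta/\rho^5)=o(\eta),\qquad k\in[K].\tag{12}$$
Let $a_0$ and $\tilde a_0$ be the limits of $a/\rho$ and $\tilde a/\rho$, so that $|a_0|+|\tilde a_0|=1$.

*Case (ii): $\rho/\omega$ is bounded away from zero and $\eta\to0$.* Here $|a-\tilde a|/\rho=O(\eta\omega/\rho)=O(\eta)$. The two arguments in (12) thus differ by $O(\eta)$, and $a_0=\tilde a_0\ne0$.

Divide (12) by $\eta$ and take limits. Lemma 3(ii) shows that $(\tau_k-\tilde\tau_k)/\eta$ and $(\tau_1-\tilde\tau_1)/\eta$ have the same limit for every $k$. This contradicts (10).

*Case (iii): $\rho/\omega$ and $\eta$ are both bounded away from zero.* In this case, write $\lambda$, $\tau$ and $\tilde\tau$ for their limits. By (12),
$$\Phi(a_0,\tau_k,\tau_1)=\Phi(\tilde a_0,\tilde\tau_k,\tilde\tau_1),\qquad k\in[K].$$

Suppose first that one of these triples is nondegenerate. By Lemma 3(i), there is a sign $\varsigma$ with $\tilde a_0=\varsigma a_0\ne0$ and $\tilde\tau_1=\varsigma\tau_1$. The same lemma then gives $\tilde\tau_k=\varsigma\tau_k$ for every $k$; for degenerate triples this holds because $\tau_k=\tau_1$ and $\tilde\tau_k=\tilde\tau_1$. By (10), $\varsigma=-1$. Thus (8) gives
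$$h_k(z/\rho)\to e^{\lambda_k}(e^{\tau_k+a_0z}-1).$$

Suppose instead that all the triples are degenerate. By (10), one of $\tau$ and $\tilde\tau$ is not a constant vector. Exchanging $\beta$ and $\tilde\beta$ if necessary, assume it is $\tilde\tau$. Then $\tilde a_0=0$ and $a_0\ne0$, and (8) gives
$$h_k(z/\rho)\to e^{\lambda_k}\frac{e^{\tau_k+a_0z}-e^{\tilde\tau_k}}{1+e^{\tilde\tau_k}}.$$

In both situations, all derivatives at zero converge as well. Lemma 2 applies to $F/\eta$ with $\epsilon=\rho$ and $\theta=a_0$. It contradicts (9) and $\delta=o(\eta\rho^r)$. This completes Part 1.

**Part 2: $J\ge3$.** We return to the parameters in (1). Let $\dot\alpha$ be the limit of $(\tilde\alpha-\alpha)/\eta$, and let $(\dot a,\dot b)$ be the limit of $(\tilde A-A)/\Delta$. The latter is a contrast of norm one. We will show that $\dot a$ and $\dot b$ are constant vectors, which is impossible.

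Let $y_k=(b_k-\max_lb_l)/\omega$, and assume $y_k\to y_k^*\in[-\infty,0]$. Put $T=\{k:y_k^*>-\infty\}$ and $T_0=\{k:y_k^*=0\}$. Both sets are nonempty. For $S\subseteq[K]$, define
$$V_j^S(z)=\sum_{k\in S}e^{\alpha_{jk}+y_kz},\qquad\tilde V_j^S(z)=\sum_{k\in S}e^{\tilde\alpha_{jk}+y_kz+(\tilde a_j-a_j+\tilde b_k-b_k)z/\omega}.$$
Fix $j$, and let $D^S=\tilde V_j^SV_1^S-\tilde V_1^SV_j^S$. Then
$$D^{[K]}(\omega x)=(\tilde m_jm_1-\tilde m_1m_j)\,Z\tilde Z\,e^{-(a_j+a_1+2\max_lb_l)x}.$$
By (6), the derivatives of $D^{[K]}$ at zero through order $\bar r=2K^2-1$ are $o(\eta)$.

The exponents in $D^T$ are bounded. The differences between corresponding intercepts and slopes in $V_j^T$ and $\tilde V_j^T$, divided by $\eta$, converge. Hence $D^T/\eta$ converges, locally uniformly with all derivatives, to a function $D^*$. Each $D^T$ solves a monic linear differential equation of order $2|T|^2$ with bounded constant coefficients, and so does $D^*$.

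The difference $D^{[K]}-D^T$ is a combination of $2K^2-2|T|^2$ exponentials $e^{\theta z}$, each with $\theta\to-\infty$. For $0\le l<2|T|^2$, the operator $\partial^l\prod_\theta(1-\partial/\theta)$ annihilates this difference. It has order at most $\bar r$, and its coefficients converge to those of $\partial^l$. Applying it to $D^{[K]}/\eta$ at zero gives $\partial^lD^*(0)=0$. Therefore $D^*$ is identically zero.

If $\eta\to\eta_0>0$, it follows that the limit of $\tilde V_j^T/V_j^T$ does not depend on $j$. The exponential growth rate of this limit as $z\to\infty$ is
$$\eta_0\dot a_j+\max_{k\in T}(y_k^*+\eta_0\dot b_k).$$
So $\dot a$ is constant. Since $2J^2-1\le\bar r$, the same argument with the responses exchanged shows that $\dot b$ is constant.

If $\eta\to0$, it follows instead that
$$\lim\frac{\tilde V_j^T(z)/V_j^T(z)-1}{\eta}=\frac{\sum_{k\in T}e^{\alpha_{jk}+y_k^*z}\{\dot\alpha_{jk}+(\dot a_j+\dot b_k)z\}}{\sum_{k\in T}e^{\alpha_{jk}+y_k^*z}}$$
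does not depend on $j$, where $\alpha$ now denotes its limit. Divide by $z$ and let $z\to\infty$. We find that $\dot a_j+\sum_{k\in T_0}p_{jk}\dot b_k$ does not depend on $j$, for positive weights $p_{jk}$ summing to one over $T_0$.

Write ${\rm osc}$ for the largest entry of a vector minus the smallest. Because all the weights are positive, ${\rm osc}(\dot a)\le\kappa_1{\rm osc}(\dot b)$ for some $\kappa_1<1$. Exchanging the responses gives ${\rm osc}(\dot b)\le\kappa_2{\rm osc}(\dot a)$ for some $\kappa_2<1$. Both vectors are therefore constant. ∎

### A.3 Proofs of results in Section A.2

**Proof of Lemma 1.** Each entry of $m-\tilde m$ equals $g/(Z\tilde Z)$, where $g$ is a linear combination of $M=2J^2K^2$ functions $e^{\theta^\top w}$ with $\|\theta\|\le C$. We allow zero coefficients and repeated exponents.

For each $i\in[q]$, the operator $\prod_\theta(\partial_i-\theta_i)$ annihilates $g$. Let $u_{i,0},\dots,u_{i,M-1}$ solve the corresponding ordinary differential equation, with $u_{i,l}^{(k)}(0)=1(k=l)$ for $0\le k<M$. Then
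$$g(w)=\sum_{l\in\{0,\dots,M-1\}^q}\partial^lg(0)\prod_{i=1}^qu_{i,l_i}(w_i).$$
For each $i$, the Gram matrix of these solutions in $L^2[0,1]$ is positive definite. It depends continuously on the exponents, which range over a compact set. The coefficients in the display are thus bounded by $C\|g\|_{L^2([0,1]^q)}\le Cd$. Each derivative of $u_{i,l}$ and of $1/(Z\tilde Z)$ has at most exponential growth, uniformly in the parameters. This proves the first claim.

In particular, $E\|\nabla(m-\tilde m)(w)\|^2\le Cd^2$. In the Hermite expansion of $m-\tilde m$, the left side is the sum of the squared coefficients weighted by their degrees. Degrees above $l_0$ therefore contribute at most $Cd^2/(l_0+1)$ to $d^2$. Choose $l_0\ge2C$. ∎

**Proof of Lemma 2.** It suffices to prove a lower bound along a subsequence. Let $y_k=b_k/\epsilon$, and assume that each $y_k-y_l$ converges in $[-\infty,\infty]$. Partition $[K]$ into clusters by grouping $k$ and $l$ when this limit is finite. For each cluster $S$, let $y_S$ be $y_k$ for a fixed $k\in S$. Then
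$$F(z/\epsilon)=\sum_Se^{y_Sz}g_S(z),\qquad g_S(z)=\sum_{k\in S}e^{(y_k-y_S)z}H_k(z).$$
The derivatives of $g_S$ at zero converge to those of $g_S^*(z)=\sum_{k\in S}e^{v_kz}H_k^*(z)$, where $v_k=\lim(y_k-y_S)$.

The function $g_S^*$ is not identically zero. In the affine case, the coefficient of each $ze^{v_kz}$ is a nonempty sum of the $\psi_k$. In the exponential case, the same is true of the term with the largest exponent if $\theta>0$, or the smallest if $\theta<0$. Since $g_S^*$ solves a constant-coefficient differential equation of order $2|S|$, its order of vanishing $e_S$ at zero is at most $2|S|-1$.

Define $\Pi_S=\prod_{T\ne S}|y_S-y_T|^{e_T+1}$. Along a further subsequence, one fixed cluster $S$ maximizes this quantity, and $\Pi_S\ge1$. Let
$$Q(y)=(y-y_S)^{e_S}\prod_{T\ne S}(y-y_T)^{e_T+1}.$$
Its degree is at most $2K-1$, and
$$Q(\partial_z)F(z/\epsilon)\big|_{z=0}=\sum_T\{Q(y_T+\partial)g_T\}(0).\tag{13}$$

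The coefficients of the polynomial $Q(y_S+y)/\Pi_S$ converge to those of $\pm y^{e_S}$. For $T\ne S$, the coefficients of $Q(y_T+y)$ are $O(\Pi_T/|y_T-y_S|)$, which is $o(\Pi_S)$ by the choice of $S$. The absolute value of (13) is thus
$$\Pi_S\{|\partial^{e_S}g_S^*(0)|+o(1)\},$$
which is bounded away from zero.

On the other hand, $\partial_z-y_T=(\partial_x-\epsilon y_T)/\epsilon$, and both $\epsilon$ and $\epsilon y_T$ are bounded. So (13) is $O\{\epsilon^{-(2K-1)}\max_{l\le2K-1}|F^{(l)}(0)|\}$, and the result follows. ∎

**Proof of Lemma 3.** Put $t=(\tau-\upsilon)/2$ and $u=(\tau+\upsilon)/2$, so that
$$f(z)=\frac{a\sinh t}{\cosh(u+az)+\cosh t}.\tag{14}$$
Write $f_l=f^{(l)}(0)$. If $\xi$ is degenerate, then $\Phi(\xi)=0$.

Suppose $\xi$ is nondegenerate. Then $f_0\ne0$ and $f'=-f^2\sinh(u+az)/\sinh t$. If $f_1=0$, then $u=0$ and $f_2=-af_0^2/\sinh t$, so $f_0f_2<0$. In particular, $\Phi(\xi)\ne0$.

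Eliminating $u+az$ gives
$$(f')^2=P(f),\qquad P(y)=y^2(y^2-2\chi y+a^2),\qquad\chi=a\coth t.$$
Since $f$ is analytic and nonconstant, we may differentiate and cancel $f'$. With $M=P''(f_0)/2$, we obtain
$$f_1^2=P(f_0),\qquad2f_2=P'(f_0),\qquad f_3=Mf_1,\qquad f_4=Mf_2+\tfrac12P'''(f_0)f_1^2.\tag{15}$$
Solving the first two equations for $a^2$ and $\chi$ yields
$$a^2=f_0^2-\frac{2f_2}{f_0}+\frac{3f_1^2}{f_0^2},\qquad\chi=\frac{f_0^2+a^2-f_1^2/f_0^2}{2f_0},\qquad M=f_0^2+\frac{4f_2}{f_0}-\frac{3f_1^2}{f_0^2}.\tag{16}$$
We also have $\tanh t=a/\chi$ and $\sinh u=-f_1\sinh t/f_0^2$. Hence $(f_0,f_1,f_2)$ determines $\xi$ up to sign, and determines it smoothly once the sign of $a$ is fixed.

*Proof of (i).* It remains to show that $\Phi(\xi)$ determines $f_0$ when $\xi$ is nondegenerate.

If $f_1\ne0$, then (15) determines all coefficients of the monic quartic $y\mapsto P(f_0+y)$. Since $\chi^2>a^2>0$, its only repeated root is $-f_0$.

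If $f_1=0$, then $f_4/f_2=f_0^2+4f_2/f_0$. The function $y\mapsto y^2+4f_2/y$ is strictly monotone on the half-line $\{y:yf_2<0\}$, which contains $f_0$. So $f_0$ is again determined.

*Proof of (ii).* Let a dot denote the directional derivative, so that $\dot f_1=\dots=\dot f_4=0$.

Suppose $t\ne0$. Then $\dot M=0$, by the third equation in (15) if $f_1\ne0$, and by the fourth if $f_1=0$. Differentiating the last equation in (16) and using the first gives $\dot M=2a^2\dot f_0/f_0$. Thus $\dot f_0=0$, and hence $\dot\xi=0$.

Suppose $t=0$. Then (14) gives $\dot f(z)=a\dot t/\{1+\cosh(u+az)\}$. Its first two derivatives at zero both vanish only if $\dot t=0$. ∎

## B Proof of Theorem 1

### B.1 Main proof

Two further lemmas, proved in Section B.2, control the intercept and the first step of the estimator.

**Lemma 4.** *For $q\le J+K$ and $\beta,\tilde\beta\in\Theta_q$,*
$$\|\alpha-\tilde\alpha\|\le C\{d+\|\bar\pi(\beta)-\bar\pi(\tilde\beta)\|\}.$$

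**Lemma 5.** *Under A1 and A2, the quantity $\zeta=\|(I-UU^\top)A\|$ satisfies $E\zeta^4\le C(\bar s/N)^2$.*

**Proof of the upper bound.** Condition on the subjects used in Step 1, and let $\beta^\circ=(\alpha,U^\top A)\in\Theta_q$. For any other subject, $w=U^\top x$ is standard normal and
$$A^\top x=(U^\top A)^\top w+\varepsilon.$$
Here $\varepsilon$ is independent of $w$, has mean zero, and satisfies $E\|\varepsilon\|^2=\zeta^2$.

The cell probabilities have uniformly bounded second derivatives as functions of $A^\top x$. By Taylor's theorem, $P\{Y=(j,k)\mid w\}$ therefore differs from its value under $\beta^\circ$ by at most $C\zeta^2$, uniformly in $w$. As estimators of $\mu(\beta^\circ)$ and $\bar\pi(\beta^\circ)$, the averages $\hat\mu$ and $\hat\pi$ thus have bias at most $C\zeta^2$. Their total variances are at most $C/N$ and $C/n$.

Write $\mathcal L^\circ=\mathcal L(\beta^\circ)$. Using $n\le N$, Lemma 5 and A3, we obtain
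$$E\{(\mathcal L^\circ)^2\}\le C(1+NE\zeta^4)\le C.\tag{17}$$
Since $\hat\beta=(\hat\alpha,\hat A_q)$ minimizes (2), the triangle inequality gives
$$\sqrt N\|\mu(\hat\beta)-\mu(\beta^\circ)\|+\sqrt n\|\bar\pi(\hat\beta)-\bar\pi(\beta^\circ)\|\le2\mathcal L^\circ.$$
Apply Lemmas 1 and 4 to the pair $(\hat\beta,\beta^\circ)$. They give
$$d\le\frac{C\mathcal L^\circ}{\sqrt N},\qquad\|\hat\alpha-\alpha\|\le\frac{C(1+\mathcal L^\circ)}{\sqrt{n+1}},$$
where for $n=0$ the second bound holds because $\Theta_q$ is bounded. Theorem 2 now yields
$$\|\hat A-A\|^2=\zeta^2+\|\hat A_q-U^\top A\|^2\le\zeta^2+C(1+\mathcal L^\circ)^2\left\{\frac1N+\frac1{n+1}\Big(\frac{n+1}N\Big)^{1/\bar r}\right\}.$$
Take expectations, and use (17) and Lemma 5.

**Proof of the lower bound.** We obtain the two terms separately. Use the pair in Proposition 1 for the first predictor, with all other slopes zero, and take
$$t=\frac{t_0}{\sqrt{n+1}},\qquad\epsilon=t_0\Big(\frac{n+1}{2N}\Big)^{1/(2r)}.$$
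All cell probabilities are at least $ce^{-C|x_1|}$. Bounding Kullback–Leibler divergence by chi-squared divergence, the divergence between the two distributions of the data is therefore
$${\rm KL}\le C(nt^2+2Nt^2\epsilon^{2r})\le C.$$
The two-point bound $\mathcal R\ge\|A-\tilde A\|^2e^{-{\rm KL}}/16$ (Tsybakov, 2009, Theorem 2.2) gives
$$\mathcal R\ge\frac c{n+1}\Big(\frac{n+1}N\Big)^{1/r}.\tag{18}$$

The right side of (18) is at least $c/N$. In proving $\mathcal R\ge c\bar s/N$, we may thus assume that $\bar s$, and hence $p$, exceeds a large constant.

Let $k=\min(s,\lfloor p/8\rfloor)$. The sparse Varshamov–Gilbert lemma (Rigollet and Hütter, 2023, Chapter 4) provides a set $\mathcal V\subset\{0,1\}^p$ of vectors with $k$ ones and pairwise Hamming distances at least $k/2$, such that
$$\log|\mathcal V|\ge\frac k8\log\Big(1+\frac p{2k}\Big)\ge c\bar s.$$
Fix a unit contrast $u$ whose last $K$ entries are zero. Take $\alpha=0$ and $A=hk^{-1/2}vu^\top$ for $v\in\mathcal V$, where $h^2=c_1\bar s/N$.

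For $c_1\le1$, these parameters lie in $\Theta_p(s)$, and their squared distances are at least $h^2/2$. The logarithm of the normalizing constant has bounded Hessian in $A^\top x$. So the pairwise divergences are at most $CNh^2=Cc_1\bar s$, even if every subject is complete. For small $c_1$, Fano's inequality gives $\mathcal R\ge c\bar s/N$. ∎

### B.2 Proofs of results in Section B.1

**Proof of Lemma 4.** Let $\eta=\|\alpha-\tilde\alpha\|$ and $\Delta=\|A-\tilde A\|$. Define
$$g_{jk}(w)=\alpha_{jk}-\tilde\alpha_{jk}+w^\top(A-\tilde A)\iota(j,k),\qquad\mathcal J=E\sum_{j,k}\{\pi_{jk}(w)-\tilde\pi_{jk}(w)\}g_{jk}(w).$$
The sum inside the expectation equals $\int_0^1{\rm Var}_v\{g_Y(w)\mid w\}\,dv$, where the variance is computed under $v\beta+(1-v)\tilde\beta$.

The entries of $g(w)$ sum to zero, and the cell probabilities are bounded below when $\|w\|\le1$. By (4) and the spherical symmetry of $w$,
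$$\mathcal J\ge cE\{1(\|w\|\le1)\|g(w)\|^2\}\ge c(\eta^2+\Delta^2).$$
On the other hand, expanding $g$ and applying the Cauchy–Schwarz inequality gives
$$\mathcal J\le\eta\|\bar\pi(\beta)-\bar\pi(\tilde\beta)\|+\Delta d.$$
The two bounds imply the result. ∎

**Proof of Lemma 5.** By Stein's identity,
$$\Gamma=E\{x\,m(x)^\top\}=A\Sigma,\qquad\Sigma=E\,{\rm Cov}\{\iota(Y)\mid x\}.$$
By Markov's inequality, $\|A^\top x\|\le2L$ with probability at least $3/4$. Thus (4) gives $\|\Sigma v\|\ge c\|v\|$ for every contrast $v$.

Let $\hat\Gamma$ be the matrix of thresholded averages from Step 1. The rows of $(I-UU^\top)A$ are contrasts, and $(I-UU^\top)\hat\Gamma=0$. Therefore
$$\zeta\le C\|(I-UU^\top)\Gamma\|\le C\|\hat\Gamma-\Gamma\|.$$

Consider a column $g$ of $\Gamma$, its sample average $\bar g$, and the thresholded average $\hat g$. Since $g$ has at most $s$ nonzero entries, $\|\hat g-\bar g\|\le\|g-\bar g\|$. Expanding the squares gives
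$$\|\hat g-g\|\le2\sup_vv^\top(\bar g-g),$$
where $v$ ranges over unit vectors with at most $2s$ nonzero entries.

For each $v$, the summands in $v^\top\bar g$ are bounded in magnitude by $|v^\top x|$, so they are uniformly sub-Gaussian. Take a union bound over all supports, and over a $1/2$-net of at most $5^{2s}$ unit vectors on each support. This gives
$$P\{\|\hat g-g\|^2>C(\bar s+t)/N\}\le e^{-t},\qquad t>0.$$
Integrating this tail bound proves the lemma. ∎

### B.3 Proofs of Corollaries and Remarks

**Proof of Corollary 1.** The Fano bound in Section B.1 holds when all subjects are complete, and Theorem 1 with $n=N$ gives a matching upper bound. For the second claim, the ratio of the second term in Theorem 1 to the first is $\{N/(n+1)\}^{(r-1)/r}/\bar s$. This is bounded exactly under the stated condition. ∎

**Proof of Remark 1.** Consider the $2\times2$ tables with $e^{tx_1}$ on the diagonal and $e^{-tx_1}$ off the diagonal. Both marginal distributions are uniform for every $t$ and $x_1$. The divergence between the data distributions at $t=0$ and $t=(n+1)^{-1/2}$ is therefore bounded, whatever the value of $N$. The two-point bound gives the result. ∎

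**Proof of Corollary 2.** The upper bound is Theorem 1 applied to a submodel, with $r=2K-1$ because $K\ge4$.

For the lower bound, use Case (i) of Section A.1 with the distinct nodes
$$z_{(y_2,\dots,y_G)}=\sum_{g=2}^G(y_g-1)\prod_{2\le h<g}K_h.$$
These are additive in $y_2,\dots,y_G$, so both tables belong to the submodel. They belong to $\Theta_1$ for small $t$ and $\epsilon$ once $L>\max_{k,l}W'(z_k)^2/W'(z_l)^2$. This gives (18). The parameters in the Fano argument also belong to the submodel.

Finally, the two tables give the same distribution to $(Y_2,\dots,Y_G\mid x)$, so (18) is unaffected by how these responses are divided among incomplete subjects. Using $GN$ incomplete subjects changes the divergences in the Fano argument by at most a constant factor. This proves the last claim. ∎
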